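# The Fundamental Soliton Minimises the First-Order Long-Haul Noise of an Eigenvalue and Its Spectral Amplitude

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an amplified fibre, the noise variance of the logarithmic spectral amplitude of a soliton grows as the cube of the distance. We ask whether another input with the same eigenvalue can have a smaller constant. To first order in the noise, and for every Schwartz input in which that eigenvalue is simple, the long-haul answer is no. Up to a bounded term, the eigenvalue noise covariance is that of the fundamental soliton plus a nonnegative, circularly symmetric excess. At distance $L$, the joint covariance of the eigenvalue and its logarithmic spectral amplitude is at least $1-C\ell/L$ times the leading soliton value. Here $C$ is an absolute constant and $\ell$ is an explicit length determined by the spectrum. A family of 2-solitons shows that the order $\ell/L$ is optimal. If the phase of the spectral amplitude is uniformly distributed, the bound on the eigenvalue noise holds at every distance with no correction.

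## I. Introduction

In normalised units, an optical fibre of length $L$ with ideal distributed amplification obeys the stochastic nonlinear Schrödinger equation
$$jq_z=q_{tt}+2|q|^2q+j\epsilon G(t,z),\qquad 0\le z\le L, \tag{1}$$
where $j=\sqrt{-1}$ and $G$ is circularly symmetric white Gaussian noise of unit intensity. Without noise, the nonlinear Fourier transform (NFT) diagonalises this channel [2], [3]. Each eigenvalue $\zeta=\alpha+j\beta$ is conserved, and its spectral amplitude $Q$ is multiplied by $e^{-4j\zeta^2z}$. Both can therefore carry data.

Noise makes $\zeta$ diffuse, and the error accumulates in $\ln Q$. For a fundamental soliton, $(\alpha,\beta)$ gains the covariance $\epsilon^2\Sigma_0$ per unit length, where
$$\Sigma_0=\operatorname{diag}(\beta/6,\ \beta/2).$$
This causes the Gordon–Haus timing jitter [4] and the Gordon–Mollenauer phase jitter [5]. Zhang and Chan [1] built a model for the spectral amplitudes of $N$-solitons on this accumulation. For $N=1$, their Theorem 4 gives $\ln|Q|$ the leading variance $(\frac{32}{3}\alpha^2\beta+\frac{32}{9}\beta^3)\epsilon^2L^3$. When the direct action of the noise on $Q$ is included [1, Sec. VI], the cubic term becomes
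$$\left(32\alpha^2\beta+\tfrac{32}{9}\beta^3\right)\epsilon^2L^3. \tag{2}$$
They left the statistics for $N>1$ open.

Later work gives the first-order statistics of a prescribed pulse. Prati and Barletti [7] used Kaup's perturbation theory [6] to write the eigenvalue covariances as integrals of Jost solutions, and evaluated them for one soliton. García-Gómez and Aref [8] obtained computable joint covariances of eigenvalues and norming constants under lumped noise. Kazakopoulos and Moustakas [9] derived the covariance of all the scattering data for a chain of amplifiers, and bounded its full determinant from below. Meron, Feder and Shtaif [10] had observed that eigenvalue variances generally increase when solitons overlap. Correlations between eigenvalues were studied in [11].

These works do not say how small the noise of one eigenvalue can be made by designing the rest of the signal. There is room for design: we shall see that a second soliton can nearly halve the eigenvalue variance over an arbitrarily long fibre. We prove that, to first order in $\epsilon$, no fixed Schwartz input sustains such a gain for a simple eigenvalue. In this setting the constant in (2) is the smallest possible.

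Section II summarises the results, and Section III fixes the setting. Section IV proves the lower bound. Section V treats inputs with uniform phase. Section VI discusses equality and sharpness, and Section VII concludes. Two technical proofs are in the appendices.

## II. Contributions

All our results concern the terms linear in $\epsilon$ at fixed $L$. Any limit $L\to\infty$ is taken afterwards. The input is a Schwartz function, possibly with continuous spectrum, and the eigenvalues considered are simple.

Our central result is an exact identity (Theorem 1). The covariance rate of an eigenvalue is $\Sigma_0$, plus a nonnegative multiple of the identity matrix, plus the derivative of a bounded function of $z$. We deduce a lower bound on the joint noise of $\zeta$ and $\ln Q$, including the direct noise in $Q$ (Theorem 2). Its error term depends on the signal only through one length $\ell$. The imaginary parts of several eigenvalues satisfy a joint bound as well (Theorem 3).

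For a uniformly modulated phase, a separate argument bounds the eigenvalue noise with no error term (Theorem 4). Finally, we determine which $N$-solitons attain the long-haul bound (Theorem 5), and show that the error term of Theorem 2 has the right order (Theorem 6).

We know of no earlier sharp bound of this kind. The perturbation formulas [6] and the conservation law for products of Jost solutions are known; see [14] for a recent use of such laws. Pairing two conserved densities is the method of interaction Morawetz identities, as in Planchon and Vega [13]. We apply that method to squared eigenfunctions, where it evaluates the noise covariance.

## III. Preliminaries

### A. The Nonlinear Fourier Transform

We use the following standard facts [2], [3], [15]. Let $q(t,z)$ be the noiseless solution with a Schwartz input. It remains Schwartz, and each of its Sobolev norms is bounded in $z$. For $\operatorname{Im}\lambda>0$, write the Jost solutions as $me^{-j\lambda t}$ and $ne^{j\lambda t}$, where
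$$m_t=\begin{pmatrix}0&q\\-q^*&2j\lambda\end{pmatrix}m,\qquad n_t=\begin{pmatrix}-2j\lambda&q\\-q^*&0\end{pmatrix}n, \tag{3}$$
with $m(-\infty)=(1,0)^T$ and $n(+\infty)=(0,1)^T$. They are holomorphic in $\lambda$. They satisfy $m_z=(M-2j\lambda^2)m$ and $n_z=(M+2j\lambda^2)n$, where
$$M=\begin{pmatrix}2j\lambda^2-j|q|^2&-2\lambda q-jq_t\\2\lambda q^*-jq_t^*&-2j\lambda^2+j|q|^2\end{pmatrix}. \tag{4}$$
The function $a(\lambda)=\det(m,n)$ is independent of $t$ and $z$, and $m(+\infty)=(a,0)^T$.

A dot denotes $\partial_\lambda$. Fix a simple zero $\zeta=\alpha+j\beta$ of $a$. Its norming constant $b$, spectral amplitude $Q$ and centre $\tau$ are defined by
$$m(t,\zeta)=be^{2j\zeta t}n(t,\zeta),\qquad Q=\frac{b}{\dot a(\zeta)},\qquad \tau=\frac{\ln|b|}{2\beta}. \tag{5}$$
Since $b(z)=b(0)e^{-4j\zeta^2z}$, we have $\tau(z)=\tau(0)+4\alpha z$. We also put
$$\sigma=2\beta|\dot a(\zeta)|,\qquad \ell=\frac1{\beta^2\sigma}.$$
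As $|a|\le1$, the Schwarz–Pick lemma gives $0<\sigma\le1$.

### B. $N$-Solitons and the Darboux Transformation

An $N$-soliton has $N$ simple eigenvalues $\zeta_k$ and no continuous spectrum. In this case
$$\sigma=\prod_{\zeta_k\ne\zeta}\left|\frac{\zeta-\zeta_k}{\zeta-\zeta_k^*}\right|,$$
so $\sigma$ measures how well $\zeta$ is separated from the other eigenvalues.

Eigenvalues are inserted by the Darboux transformation [3], [16]. Suppose that $\zeta$ is not an eigenvalue of a Schwartz signal $q_0$, and let $\phi_0,\psi_0$ be its Jost solutions at $\zeta$. For $b\ne0$, take the *seed* $y=\phi_0-b\psi_0$, or any nonzero constant multiple of it, and set
$$q=q_0+\frac{4\beta y_1y_2^*}{|y|^2},\qquad v=\frac{(y_2^*,-y_1^*)^T}{|y|^2}. \tag{6}$$
Then $q$ has the simple eigenvalue $\zeta$, with norming constant $b$ and eigenfunction $v$. The rest of its NFT does not depend on $b$. If $\Pi$ is the orthogonal projection onto $y$, the matrix $\lambda-\zeta^*-2j\beta\Pi$ maps solutions of the scattering problem for $q_0$ to solutions for $q$. Every Schwartz signal with the simple eigenvalue $\zeta$ arises in this way.

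### C. First-Order Perturbation Theory

Define the *triple*
$$(f_\lambda,g_\lambda,w_\lambda)=\frac{-2j}{\dot a(\zeta)}\left(m_1n_1,\ m_2n_2,\ \tfrac12(m_1n_2+m_2n_1)\right).$$
We drop the subscript when $\lambda=\zeta$. As $|t|\to\infty$, $w_\lambda$ tends to $w_\lambda^\infty=-ja(\lambda)/\dot a(\zeta)$. By (3), $\partial_t\det(\dot m,n)=-2jm_2n_1$, and hence
$$W_\lambda(t):=\int_{-\infty}^t(w_\lambda-w_\lambda^\infty)\,dt'=\frac{\det(\dot m,n)}{\dot a(\zeta)}. \tag{7}$$
In particular $\int w\,dt=1$. Thus $(f,g,w)=(v_1^2,v_2^2,v_1v_2)/\int v_1v_2\,dt$ for any eigenfunction $v$, and $fg=w^2$.

Under a variation $\delta q$, equation (3) likewise gives $\delta a=\int(m_2n_2\,\delta q+m_1n_1\,\delta q^*)\,dt$. This yields the usual formula [6]
$$\delta\zeta[\delta q]=\frac1{2j}\int(g\,\delta q+f\,\delta q^*)\,dt. \tag{8}$$
For a smooth forcing in (1), $\zeta_z=\epsilon\,\delta\zeta[G]$ and $(\ln Q)_z=-4j\zeta^2+\epsilon\,\delta\ln Q[G]$. The *first-order noises* of $\zeta(z)$ and $\ln Q(L)$ are the terms linear in $\epsilon$:
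$$\Upsilon(z)=\epsilon\int_0^z\delta\zeta[G]\,dz',\qquad \Lambda=\Lambda_{\rm ZC}+\epsilon\int_0^L\delta\ln Q[G]\,dz,\qquad \Lambda_{\rm ZC}=-8j\zeta\int_0^L\Upsilon\,dz. \tag{9}$$
The differentials are evaluated on the noiseless solution, so for white $G$ these are Wiener integrals. The term $\Lambda_{\rm ZC}$ is the linear part of the model in [1].

The covariance of $\Upsilon(L)$ is $\epsilon^2\int_0^L\Sigma\,dz$, where (8) gives
$$\Sigma=\frac12\begin{pmatrix}S+\operatorname{Re}P&\operatorname{Im}P\\ \operatorname{Im}P&S-\operatorname{Re}P\end{pmatrix},\qquad S=\frac14\int(|f|^2+|g|^2)\,dt,\qquad P=-\frac12\int w^2\,dt. \tag{10}$$
A fundamental soliton has $w=\beta\operatorname{sech}^2(2\beta(t-\tau))$, $S=2\beta/3$, $P=-\beta/3$ and $\Sigma=\Sigma_0$.

### Notations

In covariances and dot products we identify $\mathbb C$ with $\mathbb R^2$. We write $A\succeq B$ when $A-B$ is positive semidefinite. A prime on a function of $z$ denotes its derivative, and $\|\cdot\|_2$ is the norm of $L^2(dt)$. The letter $C$ denotes absolute constants. Constants in $O(\cdot)$ may depend on the input.

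The substitution $q\mapsto\beta^{-1}q(t/\beta,z/\beta^2)$ reduces any eigenvalue to one with $\beta=1$. It preserves $\sigma$, $L/\ell$ and $\Sigma/\beta$. We use it in the estimates.

## IV. A Lower Bound on the Noise in the Discrete Spectrum

### A. Methodology

The function $w$ is a conserved density of total mass one. We pair it once with its complex conjugate and once with its derivative in $\lambda$. These two pairings evaluate $S$ and $P$ up to derivatives in $z$. The following bounds control the boundary terms.

**Lemma 1.** *Let $\beta=1$ and $u=m(t,\zeta)/|m(t,\zeta)|$. For $|\lambda-\zeta|\le\frac12$:*

1. *$|m|,|n|\le1$ and $\|m_2\|_2,\|n_1\|_2\le1$;*
2. *$\|u_1u_2m_1\|_2\le2$;*
3. *$|\delta m|,|\delta n|\le2\|\delta q\|_2$, the variation being taken at fixed $\lambda$.*

*The first two $\lambda$-derivatives at $\zeta$ obey the same bounds with a constant $C$. Moreover, at $\lambda=\zeta$,*
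$$|m||n|\le e^{-2|t-\tau|},\qquad |m(\tau)|=|n(\tau)|\ge\sigma/C. \tag{11}$$

The proof is in Appendix A. Put $\rho=|f|+|g|$. For $\beta=1$ we obtain
$$\rho\le4\ell e^{-2|t-\tau|},\qquad |w|=\rho|u_1u_2|,\qquad \|\rho\|_2^2\le8S. \tag{12}$$

By (3), the triple at $\lambda$ satisfies, with subscripts $\lambda$ omitted,
$$f_t=-2j\lambda f+2qw,\qquad g_t=2j\lambda g-2q^*w,\qquad w_t=qg-q^*f. \tag{13}$$
By (4), $w_z=-2\lambda(qg-q^*f)-j(q_tg+q_t^*f)$. Together with (13), this is the conservation law
$$w_z+\partial_t\left[4\lambda w+j(qg+q^*f)\right]=0. \tag{14}$$
The *conjugate triple* $(g^*,f^*,-w^*)$ satisfies (13)–(14) at $\lambda^*$.

**Lemma 2.** *Let $(\tilde f,\tilde g,\tilde w)$ be a constant multiple of a triple or of a conjugate triple, with spectral parameter $\lambda$. Let $\tilde w^\infty$ be the limit of $\tilde w$ at infinity, and put $\tilde h=\tilde w-\tilde w^\infty$ and $\tilde W=\int_{-\infty}^t\tilde h$. Then*
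$$\frac d{dz}\int\left[\tilde W+\tilde w^\infty(t-\tau)\right]w\,dt=(\zeta-\lambda)\int(4\tilde hw+\tilde fg+f\tilde g)\,dt+4j\beta\tilde w^\infty. \tag{15}$$

*Proof.* Write $p=qg+q^*f$ and $\tilde p=q\tilde g+q^*\tilde f$. By (14), $\tilde W_z=-4\lambda\tilde h-j\tilde p$. The triple at $\zeta$ decays exponentially and the other factors are bounded, so integration by parts gives
$$\frac d{dz}\int\tilde Ww\,dt=4(\zeta-\lambda)\int\tilde hw\,dt+j\int(\tilde wp-w\tilde p)\,dt-j\tilde w^\infty\int p\,dt.$$
From (13),
$$(\tilde fg-f\tilde g)_t=2j(\zeta-\lambda)(\tilde fg+f\tilde g)+2(\tilde wp-w\tilde p).$$
The middle term above therefore equals $(\zeta-\lambda)\int(\tilde fg+f\tilde g)\,dt$. Finally, (14), $\int w\,dt=1$ and $\tau'=4\alpha$ give
$$\frac d{dz}\int(t-\tau)w\,dt=4j\beta+j\int p\,dt.$$
Adding $\tilde w^\infty$ times this equation proves (15). ∎

### B. The Noise in an Eigenvalue

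**Theorem 1.** *For a Schwartz input with a simple eigenvalue $\zeta$,*
$$\Sigma(z)=\Sigma_0+\kappa(z)I+B'(z),\qquad \kappa(z)=\int(\operatorname{Im}w)^2\,dt\ge0, \tag{16}$$
*where $B$ is a real symmetric matrix with $\|B\|\le C\ell\sqrt{\beta(\beta+S)}$. Also $S,\kappa\le C\beta/\sigma^2$. Consequently,*
$$\operatorname{Cov}\Upsilon(L)=\epsilon^2\left[L\Sigma_0+\Big(\int_0^L\kappa\,dz\Big)I+O(1)\right].$$

*Proof.* Apply (15) to the conjugate triple at $\zeta^*$. With $K_1=-\int W^*w\,dt$, we get
$$K_1'=8j\beta\left(S-\int|w|^2\,dt\right).$$
Next apply (15) to $(f_\lambda,g_\lambda,w_\lambda)$. After integration over any $z$-interval, both sides are holomorphic in $\lambda$. Differentiate at $\lambda=\zeta$, where $\dot w^\infty=-j$ and $fg=w^2$. With $K_2=\int[\dot W-j(t-\tau)]w\,dt$, we get
$$K_2'=4\beta-6\int w^2\,dt. \tag{17}$$
Since $|w|^2=\operatorname{Re}(w^2)+2(\operatorname{Im}w)^2$, these identities give
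$$S=\frac{2\beta}3+2\kappa+\left(\frac{\operatorname{Im}K_1}{8\beta}-\frac{\operatorname{Re}K_2}6\right)',\qquad P=-\frac\beta3+\frac{K_2'}{12}.$$
Substitution in (10) proves (16), with $B$ real-linear in $K_1/\beta$ and $K_2$.

For the bounds, take $\beta=1$. By (7) and Lemma 1,
$$|W|+|\dot W|\le C\ell\left(|n|+|\dot m_1|+|\dot m_2|\right).$$
At $\zeta$ the vector $n$ is parallel to $u$, so $|n||u_1|=|n_1|$. Hence (12) gives
$$(|W|+|\dot W|)\,|w|\le C\ell\rho\left(|n_1|+|u_1u_2\dot m_1|+|\dot m_2|\right).$$
By Lemma 1 and the Cauchy–Schwarz inequality, the integral of this is at most $C\ell\sqrt S$. The exponential bound in (12) gives $\int|t-\tau||w|\,dt\le C\ell$ and $S,\kappa\le C\ell^2$. ∎

### C. The Noise in a Spectral Amplitude

We first isolate the large part of the direct noise in $Q$.

**Lemma 3.** *We have $\delta\ln Q=-2j\tau\,\delta\zeta+R$, where $|R[\delta q]|\le C\beta\ell\sqrt{\beta+S}\,\|\delta q\|_2$.*

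*Proof.* Take $\beta=1$. Vary the first equation in (5) at fixed $t$, and then set $t=\tau$:
$$(\delta\ln b+2j\tau\,\delta\zeta)\,m=\delta m+\dot m\,\delta\zeta-be^{2j\zeta\tau}(\delta n+\dot n\,\delta\zeta).$$
Here $|be^{2j\zeta\tau}|=1$. By Lemma 1, the right side has norm at most $C(\|\delta q\|_2+|\delta\zeta|)$, while $|m|\ge\sigma/C$. The variation of $\dot a(\zeta)$ is $\partial_\lambda\delta a+\ddot a\,\delta\zeta$. It obeys the same upper bound, while $|\dot a(\zeta)|=\sigma/2$. Finally, (8) and (12) give $|\delta\zeta|\le\sqrt{2S}\|\delta q\|_2$. ∎

Insert Lemma 3 in (9) and use $\tau(z)+4\alpha(L-z)=\tau(L)$. This gives
$$\Lambda=8\beta\int_0^L\Upsilon\,dz-2j\tau(L)\Upsilon(L)+\epsilon\int_0^LR[G]\,dz. \tag{18}$$
For comparison, let $\Upsilon_0$ be a planar Brownian motion with covariance $\epsilon^2z\Sigma_0$, and put
$$\Lambda_0=8\beta\int_0^L\Upsilon_0\,dz-2j\tau(L)\Upsilon_0(L).$$
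This pair is the noise of the fundamental soliton with the same $\zeta$ and $\tau$, apart from the last term of (18), whose variance is $O(\epsilon^2L)$.

**Theorem 2.** *There is an absolute constant $C$ such that, for every Schwartz input with a simple eigenvalue $\zeta$ and every $L>0$, the first-order noise satisfies*
$$\operatorname{Cov}\big(\Upsilon(L),\Lambda\big)\succeq\left(1-\frac{C\ell}L\right)\operatorname{Cov}\big(\Upsilon_0(L),\Lambda_0\big). \tag{19}$$

*Proof.* Take $\beta=1$. The terms $B$ and $R$ are large only where $S$ is large, and we shall pay for them with the excess $\kappa$.

*Step 1: a weighted bound on $S$.* Let $\varphi$ be real and Lipschitz on $[0,L]$, and zero at both ends. The trace of (16) gives
$$\int\varphi^2(1+S)\,dz=\int\varphi^2\left(\tfrac53+2\kappa\right)dz-2\int\varphi\varphi'\operatorname{tr}B\,dz.$$
By Theorem 1, $2|\varphi\varphi'\operatorname{tr}B|\le\frac12\varphi^2(1+S)+C\ell^2\varphi'^2$. Hence
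$$\int\varphi^2(1+S)\,dz\le4\int\varphi^2(1+\kappa)\,dz+C\ell^2\int\varphi'^2\,dz. \tag{20}$$

*Step 2: reduction to an affine weight.* Fix $x,y\in\mathbb R^2$. By (18),
$$x\cdot\Upsilon(L)+y\cdot\Lambda=\epsilon\int_0^L\big(c(z)\cdot\delta\zeta[G]+y\cdot R[G]\big)\,dz,$$
where $c:[0,L]\to\mathbb R^2$ is affine with $c'=-8y$. The same functional of $(\Upsilon_0(L),\Lambda_0)$ has variance $\epsilon^2\int c^T\Sigma_0c\,dz$.

Put $\gamma=|c'|$ and $H=\max|c|$, so that $\gamma\le2H/L$. The variance to be bounded is $\epsilon^2\int V\,dz$, where $V\ge0$ is the variance rate. By Lemma 3 and the Cauchy–Schwarz inequality,
$$V\ge c^T\Sigma c-C\ell\gamma|c|(1+S).$$

*Step 3: cutoffs.* Let $z_*$ minimise $|c|$ on $[0,L]$. Then $|c(z)|\ge\gamma|z-z_*|$. Let $\Delta(z)$ be the distance from $z$ to $\{0,z_*,L\}$. Put $h=A\ell$, with an absolute constant $A\ge1$ chosen below. We may assume $L\ge h$, since otherwise (19) is trivial once $C\ge A$. Define
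$$\chi=\min\{1,(\Delta/h-1)_+\},\qquad \tilde\chi=(1-|\Delta/h-2|)_+,$$
$$\varphi_1=\tilde\chi|c|,\qquad \varphi_2=\chi\sqrt{h\gamma|c|}.$$
We have $\tilde\chi\le\chi$ and $\chi|\chi'|\le\tilde\chi/h$. The set $Z=\{\Delta\le3h\}$ has measure at most $12h$.

Use $V\ge\chi^2V$, insert (16), and integrate the $B'$ term by parts. Since $\tilde\chi\sqrt{1+S}\le\tilde\chi^2(1+S)+\mathbf 1_Z$, we obtain
$$\int V\,dz\ge\int\chi^2\big(c^T\Sigma_0c+\kappa|c|^2\big)\,dz-\frac{C_1}A\left[\int(\varphi_1^2+\varphi_2^2)(1+S)\,dz+12hH^2\right], \tag{21}$$
where $C_1$ is absolute and independent of $A$.

*Step 4: absorption.* On the support of $\chi$ we have $h\gamma\le|c|$. Thus, for $i=1,2$,
$$\varphi_i\le\chi|c|,\qquad \int\varphi_i^2\,dz\le12hH^2,\qquad |\varphi_i'|\le\gamma+\frac Hh\mathbf 1_Z.$$
In particular $\int\varphi_i'^2\,dz\le32H^2/h$. By (20), the bracket in (21) is at most $8\int\chi^2\kappa|c|^2\,dz+ChH^2$.

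Choose $A=\max\{1,8C_1\}$. The terms containing $\kappa$ then have a nonnegative sum. Since $\chi=1$ outside $Z$,
$$\int V\,dz\ge\int c^T\Sigma_0c\,dz-C\ell H^2.$$
An affine $c$ satisfies $\int_0^L|c|^2\,dz\ge LH^2/4$, and $\Sigma_0\succeq I/6$. This proves (19). ∎

**Corollary 1.** *In the setting of Theorem 2, the magnitude and phase noises satisfy*
$$\operatorname{Var}\operatorname{Re}\Lambda\ge\left(1-\tfrac{C\ell}L\right)\epsilon^2\left[\tfrac{32}9\beta^3L^3+2\beta\tau(L)^2L\right],$$
$$\operatorname{Var}\operatorname{Im}\Lambda\ge\left(1-\tfrac{C\ell}L\right)\epsilon^2\left[\tfrac{32}3\beta^3L^3+\tfrac23\beta\tau(L)^2L\right].$$
*For the variances conditioned on $\Upsilon(L)$, the same bounds hold with the brackets replaced by $\frac89\beta^3L^3$ and $\frac83\beta^3L^3$.*

*Proof.* The integral of a standard Brownian motion over $[0,L]$ has variance $L^3/3$, and variance $L^3/12$ given the endpoint. A Gaussian conditional variance is the minimum variance over linear corrections, so it respects (19). ∎

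The last statement limits receivers that correct $Q$ using the received value of its own eigenvalue, an approach studied in [12].

### D. Several Eigenvalues

Correlations could conceivably make a combination of eigenvalues quieter than it would be for separate solitons. For the imaginary parts, this does not happen in the long-haul limit.

**Theorem 3.** *Let $\zeta_k=\alpha_k+j\beta_k$, $1\le k\le N$, be distinct simple eigenvalues of a Schwartz input, with triples $(f_k,g_k,w_k)$ and first-order noises $\Upsilon_k$. Then*
$$\operatorname{Cov}\big(\operatorname{Im}\Upsilon_1(L),\dots,\operatorname{Im}\Upsilon_N(L)\big)=\epsilon^2\left[\tfrac L2\operatorname{diag}(\beta_1,\dots,\beta_N)+\Gamma+O(1)\right],$$
*where $\Gamma_{kl}=\int_0^L\!\int\operatorname{Im}w_k\operatorname{Im}w_l\,dt\,dz$ is a positive semidefinite matrix.*

*Proof.* By (8), the $(k,l)$ covariance rate is $\frac{\epsilon^2}2\operatorname{Re}(S_{kl}-P_{kl})$, where
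$$S_{kl}=\tfrac14\int(f_kf_l^*+g_kg_l^*)\,dt,\qquad P_{kl}=-\tfrac14\int(f_kg_l+g_kf_l)\,dt.$$
Write $\simeq$ for equality up to the derivative of a bounded function of $z$. By (12), the $L^1$ norms of the $w_k$ are bounded in $z$. Lemma 2 at $\lambda=\zeta_l^*$ therefore gives $S_{kl}\simeq\int w_kw_l^*\,dt$. At $\lambda=\zeta_l\ne\zeta_k$, it gives $P_{kl}\simeq\int w_kw_l\,dt$. By (17), $P_{kk}\simeq\int w_k^2\,dt-\beta_k$. Substitute these and integrate in $z$. ∎

## V. Inputs with a Uniform Phase: A Special Case

In a crowded spectrum, $\ell$ can exceed the length of any fibre. If the phase of $Q$ is uniformly modulated, however, the eigenvalue bound needs no condition on the length.

**Theorem 4.** *Take a Schwartz input with a simple eigenvalue $\zeta$. Multiply $Q$ by $e^{j\theta}$, leave the rest of the NFT unchanged, and let $\Sigma^\theta$ be the resulting matrix (10). Then, for every $z$,*
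$$\frac1{2\pi}\int_0^{2\pi}\Sigma^\theta(z)\,d\theta\succeq\Sigma_0.$$
*Hence, for uniform $\theta$ independent of the noise and for every $L$, the covariance of $(\Upsilon(L),\Lambda_{\rm ZC})$ is at least that of the fundamental soliton. In particular,*
$$\operatorname{Var}\operatorname{Re}\Lambda_{\rm ZC}\ge\left(\tfrac{32}3\alpha^2\beta+\tfrac{32}9\beta^3\right)\epsilon^2L^3.$$

The last expression is the leading term of [1, Theorem 4] for a fixed eigenvalue.

*Proof.* Propagation preserves the form of the family, so we fix $z$. By Section III-B, the seeds can be written as
$$y(\omega)=\omega^*y^++\omega y^-,\qquad \omega=e^{j\theta/2},$$
where $y^\pm$ decays at $\mp\infty$ and $\det(y^-,y^+)=1$.

*Step 1: the variance in terms of the seed.* Let $\tilde y=\omega^*y^+$ and let $v$ be as in (6). The scattering equation gives $(y^H\tilde y)_t=2\beta(y_1^*\tilde y_1-y_2^*\tilde y_2)$, and likewise for $|y|^2$. Therefore
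$$\partial_t\big(y^H\tilde y/|y|^2\big)=4\beta\det(y,\tilde y)\,v_1v_2=4\beta v_1v_2.$$
The ratio on the left runs from $0$ to $1$. Thus $(f,g,w)=4\beta(v_1^2,v_2^2,v_1v_2)$. For $\mathbf e=(\cos\gamma,\sin\gamma)^T$, formula (10) becomes
$$\mathbf e^T\Sigma^\theta\mathbf e=2\beta^2\int\frac{1-Y^2}{|y|^4}\,dt,\qquad Y=\frac{2\operatorname{Re}(e^{j\gamma}y_1y_2)}{|y|^2}. \tag{22}$$

*Step 2: a change of angle.* Fix $t$, and regard $y(\omega)$ as a real-linear function of $\omega\in\mathbb C$. The form $|y(\omega)|^2$ is positive definite. So there is a map $T\xi=p\xi+s\xi^*$, with $|p|^2-|s|^2=1$, such that $|y(T\xi)|$ is constant on $|\xi|=1$.

Write $y(T\xi)=\xi^*\hat y^++\xi\hat y^-$. Constancy of the norm means that $\hat y^+\perp\hat y^-$. Replacing $y^\pm$ by $\hat y^\pm$ preserves $\det(y^-,y^+)$ and the matrix $\Xi=y^+y^{+H}-y^-y^{-H}$. Hence
$$\hat y^+=e^{r/2}(k_1,k_2)^T,\qquad \hat y^-=e^{-r/2}(k_2^*,-k_1^*)^T,$$
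where $|k|=1$ and $2\sinh r=|y^+|^2-|y^-|^2$. Put $x=|k_1|^2-|k_2|^2$. Since $(\operatorname{tr}\Xi)_t=2\beta(\Xi_{11}-\Xi_{22})$, we have
$$r_t=2\beta x,\qquad r(\pm\infty)=\pm\infty. \tag{23}$$

On $|\xi|=1$, the vector $y(T\xi)$ satisfies $|y|^2=2\cosh r$ and $y_1y_2=\sqrt{1-x^2}\sinh(r+j\psi)-x$, where $\psi+2\arg\xi$ is constant. Put $U=1-\cos^2\gamma\operatorname{sech}^2r\in[0,1]$. After a shift of $\psi$,
$$Y=\sqrt{(1-x^2)U}\cos\psi-x\cos\gamma\operatorname{sech}r.$$
Thus $1-Y^2=a_0+2a_1\cos\psi+a_2\cos2\psi$, with
$$a_0=(1-x^2)(1-U/2)+x^2U\ge0,\qquad a_1^2=x^2(1-x^2)U(1-U).$$
Expansion gives
$$a_0^2-a_1^2-x^2U^2=(1-x^2)^2(1-U/2)^2+a_1^2\ge0. \tag{24}$$

*Step 3: averaging.* The integrand in (22) is homogeneous of degree $-4$ in $\omega$. Under $\omega=T\xi/|T\xi|$ we have $d\arg\omega=|T\xi|^{-2}\,d\arg\xi$. Its mean over $|\omega|=1$ is therefore the mean over $|\xi|=1$ of its value at $T\xi$ multiplied by
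$$|T\xi|^2=\cosh\varrho+\sinh\varrho\,\cos(\psi-\psi_0),$$
for some $\varrho\ge0$ and $\psi_0$. By (24), this mean is at least
$$\frac{a_0\cosh\varrho-|a_1|\sinh\varrho}{4\cosh^2r}\ge\frac{\sqrt{a_0^2-a_1^2}}{4\cosh^2r}\ge\frac{xU}{4\cosh^2r}.$$
Now integrate in $t$ and use (23). The mean of (22) is at least
$$\frac\beta4\int_{-\infty}^\infty\operatorname{sech}^2r\,(1-\cos^2\gamma\operatorname{sech}^2r)\,dr=\frac\beta2-\frac\beta3\cos^2\gamma=\mathbf e^T\Sigma_0\mathbf e.$$
The remaining claims follow because every linear functional of $(\Upsilon(L),\Lambda_{\rm ZC})$ has the form $\int c(z)\cdot d\Upsilon$, with $c$ independent of $\theta$. ∎

## VI. Discussions

### A. Inputs That Attain the Bound

For a fixed input, $B$, $R$ and $\kappa$ are bounded in $z$. Inserting (16) in the variance of (18) and integrating by parts gives
$$\frac{\operatorname{Var}\operatorname{Re}\Lambda}{\epsilon^2}=\left(32\alpha^2\beta+\tfrac{32}9\beta^3\right)L^3+64\int_0^L\left[\alpha^2L^2+\beta^2(L-z)^2\right]\kappa(z)\,dz+O(L^2). \tag{25}$$
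The same formula holds for $\operatorname{Im}\Lambda$, with first coefficient $\frac{32}3(\alpha^2\beta+\beta^3)$. The magnitude and the phase thus pay the same penalty, and $\kappa$ decides whether it is present.

**Theorem 5.** *Let $\zeta$ be a simple eigenvalue of a Schwartz input.*

1. *If another simple eigenvalue has the same real part, then $\inf_{z_0\ge0}\int_{z_0}^{z_0+1}\kappa\,dz>0$.*
2. *If the input is an $N$-soliton and no other eigenvalue has the same real part, then $\kappa(z)\to0$ as $z\to\infty$.*

*By (25), an $N$-soliton therefore attains the constant in (2) if and only if no other eigenvalue has real part $\alpha$.*

*Proof.* All derivatives of $q$ are bounded. By (3), (4) and Lemma 1, so are those of the triple. Given a sequence $z_i$, translate $(t,z)$ by $(\tau(z_i),z_i)$ and pass to a subsequence converging in $C^\infty_{\rm loc}$. The limit satisfies (13), (14) and $fg=w^2$. By (12), it decays exponentially and has $\int w\,dt=1$. Such a triple has the form $(v_1^2,v_2^2,v_1v_2)$ for an eigenfunction $v$ of the limiting signal: match $v$ at one point and use uniqueness for (13).

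1\) Suppose that $\int_{z_i}^{z_i+1}\kappa\,dz\to0$. The centres of the two eigenvalues stay a constant distance apart, so the limiting signal has both eigenvalues. Its density $w$ is real for $0\le z\le1$. The imaginary parts of the last equation in (13) and of (14), together with the decay, give
$$q(g+f^*)=-4\beta w.$$
On a maximal $t$-interval where $w\ne0$, put $r=f/w=w/g$. Then $q=-4\beta r/(1+|r|^2)$, and (13) yields
$$r_t=-2j\zeta r+q+q^*r^2=-2(\beta+j\alpha)r.$$
Since $w_t=(q/r-q^*r)w$, the interval is all of $\mathbb R$. Thus $q$ is a fundamental soliton. It has only one eigenvalue, which is a contradiction.

2\) An eigenvalue whose real part is shared by no other separates from an $N$-soliton as $z\to\infty$ [2], [17]. That is, when $z_i\to\infty$, every limit above is a fundamental soliton with eigenvalue $\zeta$. Its density $w$ is real. Dominated convergence, using (12), gives $\kappa(z_i)\to0$. ∎

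### B. A 2-Soliton That Is Quieter Than a Soliton

Two equal solitons in antiphase repel each other, and remain far apart if they approach slowly [18]. During such a collision each eigenfunction is shared between the two pulses. The eigenvalue then averages two independent noises.

**Theorem 6.** *Take the 2-soliton with eigenvalues $\zeta=(\nu+j)/2$ and $\zeta_2=(-\nu+j)/2$, and norming constants $-1$ and $1$. Fix $x>0$ and let $L=x\ell$. As $\nu\downarrow0$, the first-order noise of $\zeta$ satisfies*
$$\frac{\operatorname{Cov}\Upsilon(L)}{\epsilon^2L}\longrightarrow\left(1-\frac{\tanh8x}{16x}\right)\Sigma_0.$$

The proof is in Appendix B. At $L=x\ell$, the best universal factor in (19) therefore lies between $1-C/x$ and $1-\tanh(8x)/(16x)$. So the correction $C\ell/L$ is optimal up to the value of $C$.

For small $x$ the factor is close to $\frac12$, while $\ell\to\infty$ as $\nu\to0$. This gives the near halving of the variance mentioned in Section I. By Theorem 4, the gain is lost once the phase of $Q$ is uniformly modulated.

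## VII. Conclusions

Among Schwartz inputs with a given simple eigenvalue, the fundamental soliton has the smallest long-haul first-order noise in that eigenvalue and in its spectral amplitude. The constants computed for one soliton in [1], [4] are therefore lower bounds for this whole class. Bound states are strictly noisier, and any relative gain over the leading soliton value is at most of order $\ell/L$.

We have not treated higher orders in $\epsilon$, or receivers that correct $Q$ using the rest of the NFT. A joint lower bound for the real parts of several eigenvalues, complementing Theorem 3, would be a natural next step.

## Appendix A. Proof of Lemma 1

Put $\mu=\operatorname{Im}\lambda\ge\frac12$.

1\) By (3), $\partial_t|m|^2=-4\mu|m_2|^2$ and $\partial_t|n|^2=4\mu|n_1|^2$. Hence $|m|,|n|\le1$ and $\|m_2\|_2^2,\|n_1\|_2^2\le1/(4\mu)$.

2\) Let $D=u_1m_2-u_2m_1$, with $m$ evaluated at $\lambda$. Then $D(-\infty)=0$, and (3) gives
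$$D_t=(2j\zeta+2|u_2|^2)D+2j(\lambda-\zeta)u_1m_2.$$
Therefore
$$\partial_t|D|^2\le-4|u_1D|^2+2|u_1D||m_2|\le-3|u_1D|^2+|m_2|^2.$$
Integration gives $\|u_1D\|_2\le\|m_2\|_2$. Now use $u_1u_2m_1=u_1^2m_2-u_1D$.

3\) Let $T(t,s)$ be the propagator of the equation for $m$. For a unit row vector $\mathbf e$, put $p(s)=\mathbf e\,T(t,s)$. Then $\partial_s|p|^2=4\mu|p_2|^2$. So $|p|\le1$ for $s\le t$, and $\int_{-\infty}^t|p_2|^2ds\le1/(4\mu)$. Variation of constants gives
$$|\mathbf e\,\delta m(t)|=\left|\int_{-\infty}^t(p_1m_2\,\delta q-p_2m_1\,\delta q^*)\,ds\right|\le\mu^{-1/2}\|\delta q\|_2.$$
The bound for $n$ follows because $(n_2(-t),n_1(-t))^T$ is the solution $m$ for the signal $q^*(-t)$.

The bounds on the derivatives follow from Cauchy's formula on $|\lambda-\zeta|=\frac12$ and Minkowski's inequality.

Finally, (5) gives $|m|=e^{-2(t-\tau)}|n|$ at $\lambda=\zeta$. Together with $|m|,|n|\le1$, this proves the first part of (11). At $t=\tau$,
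$$\sigma/2=|\dot a(\zeta)|=|\det(\dot m,n)+\det(m,\dot n)|\le C|m(\tau)|,$$
which proves the second. ∎

## Appendix B. Proof of Theorem 6

Here $\beta=\frac12$, $\sigma=\nu/\sqrt{1+\nu^2}$ and $\ell=4/\sigma$. Put $s=2\nu z$ and $\eta=s+j\nu t$. The fibre corresponds to $0\le s\le8x\sqrt{1+\nu^2}$.

The seeds for the zero signal at $\zeta$ and $\zeta_2$ are
$$p=\big(e^{(t-\eta)/2},\ e^{-(t-\eta)/2}\big)^T,\qquad \hat p=\big(e^{(t+\eta)/2},\ -e^{-(t+\eta)/2}\big)^T.$$
We have removed a common diagonal unitary factor depending only on $z$. It changes the overall phase of $q$ and does not affect (10).

Insert $\zeta_2$ first, and let $\Pi$ be the projection onto $\hat p$. By Section III-B, the seed for inserting $\zeta$ is $y=\nu p+j(I-\Pi)p$. With $\vartheta=(1-j\nu)t/2$ and $F=\cosh\eta/\cosh(t+s)$, this reads
$$y=\Big(e^{-s/2}(\nu e^{\vartheta}+jFe^{-\vartheta}),\ \ e^{s/2}(\nu e^{-\vartheta}+jFe^{\vartheta})\Big)^T,$$
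and
$$|y|^2=2\nu^2\cosh(t-s)+\frac{2|\cosh\eta|^2}{\cosh(t+s)}.$$

Let $\nu<1$ and $T=\ln(1/\nu)$. For $|t|\le1/\nu$ we have $|\cosh\eta|\ge\cos1$. For $|t|>1/\nu$ we have $\nu^2e^{|t|}\ge e^{-|t|}$. Hence $|y|^2\ge c_x(\nu^2e^{|t|}+e^{-|t|})$, with $c_x>0$ depending only on $x$. The eigenfunction (6) therefore obeys
$$\nu|v|^2=\nu/|y|^2\le c_x^{-1}e^{-\left||t|-T\right|}. \tag{26}$$

Set $t=\pm T+t'$. Locally uniformly in $(t',s)$,
$$y/\sqrt\nu\to\begin{cases}e^{-s/2}\big(e^{t'/2},\ 2j\cosh s\ e^{-t'/2}\big)^T&\text{near }+T,\\[2pt] e^{s/2}\big(2j\cosh s\ e^{t'/2},\ e^{-t'/2}\big)^T&\text{near }-T.\end{cases}$$
Each limit has the form $(A_1e^{t'/2},A_2e^{-t'/2})^T$, which is the seed of a fundamental soliton with eigenvalue $j/2$. Its eigenfunction (6) has
$$\int v_1v_2\,dt'=-\frac1{2A_1A_2}=\frac j2\,\pi_\pm,\qquad \pi_\pm=\frac1{1+e^{\mp2s}}.$$

Note that $\pi_++\pi_-=1$. By (26) and dominated convergence, the normalised triple converges near $\pm T$ to $\pi_\pm$ times the triple of a fundamental soliton. The same domination applies to the integrals in (10). Uniformly in $s$ along the fibre,
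$$\Sigma\to(\pi_+^2+\pi_-^2)\,\Sigma_0=\left(1-\tfrac12\operatorname{sech}^2s\right)\Sigma_0.$$
Averaging over $0\le s\le8x$ completes the proof. ∎

## References

[1] Q. Zhang and T. H. Chan, "Noise models in the nonlinear spectral domain for optical fibre communications," arXiv:1702.06226, 2017.

[2] V. E. Zakharov and A. B. Shabat, "Exact theory of two-dimensional self-focusing and one-dimensional self-modulation of waves in nonlinear media," *Sov. Phys. JETP*, vol. 34, 1972.

[3] M. I. Yousefi and F. R. Kschischang, "Information transmission using the nonlinear Fourier transform, Parts I–III," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[4] J. P. Gordon and H. A. Haus, "Random walk of coherently amplified solitons in optical fiber transmission," *Opt. Lett.*, vol. 11, 1986.

[5] J. P. Gordon and L. F. Mollenauer, "Phase noise in photonic communications systems using linear amplifiers," *Opt. Lett.*, vol. 15, 1990.

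[6] D. J. Kaup, "A perturbation expansion for the Zakharov–Shabat inverse scattering transform," *SIAM J. Appl. Math.*, vol. 31, 1976.

[7] L. Prati and L. Barletti, "Some results on discrete eigenvalues for the stochastic nonlinear Schrödinger equation in fiber optics," *Commun. Appl. Ind. Math.*, vol. 9, 2018.

[8] F. J. García-Gómez and V. Aref, "Statistics of the nonlinear discrete spectrum of a noisy pulse," arXiv:1901.11419, 2019.

[9] P. Kazakopoulos and A. L. Moustakas, "Spectral efficiency expression for the non-linear Schrödinger channel in the low noise limit using scattering data," arXiv:2502.17702, 2025.

[10] E. Meron, M. Feder and M. Shtaif, "On the achievable communication rates of generalized soliton transmission systems," arXiv:1207.0297, 2012.

[11] W. Q. Zhang *et al.*, "Correlated eigenvalues optical communications," arXiv:1711.09227, 2017.

[12] T. Gui *et al.*, "Alternative decoding methods for optical communications based on nonlinear Fourier transform," *J. Lightw. Technol.*, vol. 35, 2017.

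[13] F. Planchon and L. Vega, "Bilinear virial identities and applications," arXiv:0712.4076, 2007.

[14] B. Harrop-Griffiths, R. Killip and M. Visan, "Sharp well-posedness for the cubic NLS and mKdV in $H^s(\mathbb R)$," arXiv:2003.05011, 2020.

[15] L. D. Faddeev and L. A. Takhtajan, *Hamiltonian Methods in the Theory of Solitons*. Springer, 1987.

[16] V. B. Matveev and M. A. Salle, *Darboux Transformations and Solitons*. Springer, 1991.

[17] M. Borghese, R. Jenkins and K. D. T.-R. McLaughlin, "Long time asymptotic behavior of the focusing nonlinear Schrödinger equation," *Ann. Inst. H. Poincaré C*, vol. 35, 2018.

[18] V. I. Karpman and V. V. Solov'ev, "A perturbational approach to the two-soliton systems," *Physica D*, vol. 3, 1981.
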